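# Turn-CSMA: A Collision-Free Protocol for Minimizing Age of Incorrect Information in Large Congested Networks with Short Minislots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sources that privately observe independent Markov processes and share a carrier-sensing collision channel with common feedback, on which a packet lasts $M$ minislots. The monitor keeps the last value it received. Errors appear and clear at constant rates, and they appear faster than the channel could report them. For every fixed $M$ above a threshold independent of $N$, we determine the limit as $N\to\infty$ of the smallest normalized Age of Incorrect Information (AoII) over *all* distributed protocols. The limit is the value of a single-source problem, and it is attained by a protocol that never causes a collision. It exceeds the AoII of an omniscient scheduler by $(C+o(1))M^{-2/3}$, with $C$ explicit. In contrast, for identical sources whose errors can clear on their own, every protocol that draws its backoff timers from the AoII, including Fresh-CSMA, loses at least a constant times $M^{-1/2}$. For identical anomaly-reporting sources we give the optimum in closed form over an explicit parameter range.

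## I. Introduction

A monitor that tracks many processes over one channel should hear from the sources about which it has been wrong the longest. The Age of Incorrect Information (AoII) [1] expresses this goal as the time for which an estimate has been continuously incorrect. It differs from Age of Information (AoI) in one decisive way: each source knows its own AoII, and the base station does not.

Most work on AoII avoids contention. For a single source, threshold rules are optimal in the basic models [1], and a recent paper in this line lists decentralized control of a shared channel as a direction for future work [2]. Centralized pull-based schedulers have been designed using Whittle indices [3], [4], but they act on beliefs and cannot see the errors themselves.

Distributed protocols can act on the errors, at the risk of collisions. AoII under ALOHA is analyzed or heuristically optimized in [5], [6]. The DELTA protocol [7] uses public feedback to report anomalies, and is tuned through an approximate model. Threshold access for random walks is studied in [8]. Lower bounds for random access, such as the AoI bound in [9], use upper bounds on the capacity of the collision channel and do not match the protocols.

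Carrier sensing makes contention much cheaper. Tripathi, Jones and Modiano [10] proposed Fresh-CSMA, in which a source with a larger AoII tends to draw a shorter backoff timer. They proved that with continuous timers it selects a source of largest AoII with high probability. For discrete timers they identified a tradeoff between collisions and idle time, and their simulations showed large gains over centralized AoI scheduling. They give no long-run AoII guarantee. To our knowledge, neither the optimal AoII on this channel nor the best way to resolve their tradeoff was known.

In this work we answer both questions for large congested networks with $M$ large. The tradeoff is resolved at one extreme: collisions can be given up entirely. The reason is a comparison of two costs.

- A minislot shared by many sources, and used with total probability $p$, wastes about $1/(Mp)+p/2$ per packet. This is at best of order $M^{-1/2}$, as in classical CSMA [11].
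- Giving each source a minislot of its own every $\delta$ time units wastes order $1/(M\delta)$. It also shifts reports by order $\delta$, but AoII is smooth at the optimal reporting time, so this costs only order $\delta^2$. The total is of order $M^{-2/3}$.

The main task is to show that no protocol can improve on the second option at all, however it combines sharing, collision resolution and signaling through silence.

Section II gives the model. Section III presents Turn-CSMA and computes its performance. Section IV proves a lower bound for every protocol, every $N$ and every $M\ge9$. Section V shows that the two coincide for large $M$ (Theorem 4, the main result), and on an explicit range for anomaly reporting (Theorem 5). Section VI treats timers of the Fresh-CSMA type, and Section VII evaluates the formulas.

Several ingredients are classical. Dedicated minislots go back to Kleinrock and Scholl [12], and pricing a shared resource to decouple users to Whittle [13]. A genie that identifies two of the colliding users is due to Molle [14], who used it to bound throughput and to find the exact capacity for heavy Bernoulli traffic. The calculation in Lemma 1 is of the kind used for quantizers [15] and inspection schedules [16]. The new steps are a system of per-source prices that is valid for every protocol (Lemma 2, Theorem 3), and the proof that at these prices a source never uses contention (Lemma 3).

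## II. System Model

**Channel.** We use the near-realistic channel of [10]. Let $a=1/M$, and take $N$ packet durations as the unit of time. The channel proceeds in *steps*. If nobody transmits, the step is idle and lasts $a/N$. Otherwise it lasts $1/N$, and is a success if exactly one source transmits and a collision if not. All sources learn the outcome. After a success they also learn the sender and the packet, which may be any finite string.

**Sources.** The state $Z_i(t)$ of source $i$ is $\circ$ if the monitor's estimate is correct, and otherwise is the age $x\ge0$ of the current error. The AoII $A_i(t)$ equals $0$ in state $\circ$ and $x$ in state $x$. Each source has two Poisson clocks, and all clocks are independent.

- The *onset* clock, of rate $\mu_i>0$, moves $\circ$ to $0$.
- The *recovery* clock, of rate $\nu_i\ge0$, moves any state to $\circ$.

A success resets its sender to $\circ$; by convention this happens at the start of the step. All sources start in $\circ$.

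This describes a symmetric continuous-time Markov chain estimated by its last received value. The case $\nu=\mu$ is the continuous-time form of the two-state source in [10], with flip rate $\mu/N$ per packet. The case $\nu=0$ is the anomaly model of [7].

**Protocols.** In each step, a source may base its action on its own clocks so far, the public history, and private or shared randomness. Rings that have no effect on $Z_i$ can be simulated privately, so observing the clocks is equivalent to observing $Z_i$. Writing $\langle\cdot\rangle$ for the average over sources, the objective with weights $w_i>0$ is

$$J=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\langle wA(s)\rangle\,ds .$$

Measured in packet durations, the average weighted AoII is $NJ$. Let $J_N^*(M)$ be the infimum of $J$ over all protocols. We make two assumptions throughout.

> **Assumption 1.** There are finitely many types $(w,\mu,\nu)$, in proportions that do not depend on $N$.
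>
> **Assumption 2.** The network is congested: $\langle\mu\rangle>1$.

Assumption 2 says that the channel could not report every error at once, even without overhead.

## III. Distributed Scheduling Design

### A. A single source

Consider one source started in $\circ$ and never reset. Let $[y]_\nu=\int_0^ye^{-\nu s}ds$. For a threshold $\theta>0$ define

$$g(\theta)=\frac{\mu[\theta]_\nu}{\mu+\nu},\qquad \varphi(x)=\int_0^{(\theta-x)^+}[y]_\nu\,dy,\qquad \varphi(\circ)=\Lambda(\theta):=\varphi(0)+\frac{g(\theta)}{\mu}.$$

Then $g+\nu\Lambda=\theta$, and the generator of $Z$ maps $\varphi$ to $\min(A,\theta)-g$. By Dynkin's formula, every stopping time $\tau$ with finite mean satisfies

$$\mathbb E\int_0^\tau(A-g)\,dt=R(\tau)-\Lambda,\qquad R(\tau):=\mathbb E\Big[\int_0^\tau(A-\theta)^+dt+\varphi(Z_\tau)\Big].\tag{1}$$

We call $R$ the *regret*. It vanishes at $H_\theta$, the first time $A$ reaches $\theta$, whose mean is $T(\theta)=e^{\nu\theta}(1/\mu+[\theta]_\nu)$.

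An error evolves deterministically until recovery. A stopping rule therefore chooses, at each onset, an age $x\in[0,\infty]$ at which to stop unless recovery comes first. The expected regret incurred during that error is

$$\psi(x)=\int_0^xe^{-\nu s}(s-\theta)^+ds+e^{-\nu x}\varphi(x).\tag{2}$$

This function decreases up to $\theta$ and increases afterwards, and $\psi(x)\sim e^{-\nu\theta}(x-\theta)^2/2$ as $x\to\theta$.

The function $\Lambda$ increases from $0$ to $\infty$, and $\Lambda'=Tg'$. For a price $\lambda>0$ put $G(\lambda)=wg(\theta)$, where $w\Lambda(\theta)=\lambda$. Then $G'=1/T(\theta)$, which decreases strictly from $\mu$ to $0$. By Assumption 2,

$$J_0:=\max_{\lambda>0}\ \langle G(\lambda)\rangle-\lambda$$

has a unique maximizer $\lambda_0$. Let $\theta_0$ denote the corresponding threshold of each type.

Now place the source in the network. Let $Y_i(t)$ count its successes before time $t$. Let $\mathrm{Reg}_i(t)$ be $\int_0^t(A_i-\theta)^+$ plus the sum of the values of $\varphi(Z_i)$ just before these successes. Dynkin's formula gives

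$$\mathbb E\int_0^t(A_i-g)\,ds\ \ge\ \mathbb E\,\mathrm{Reg}_i(t)-\Lambda\,\big(\mathbb EY_i(t)+1\big).\tag{3}$$

Since $\sum_iY_i(t)\le Nt+1$, taking $\theta=\theta_0$ shows that $J\ge J_0$, even for an omniscient scheduler that sees every current state. Theorems 1 and 2 show that $J_0$ is approached, so it is the large-$N$ value of such a scheduler.

### B. Turn-CSMA

A *plan* consists of a locally finite set $P\subset(0,\infty)$ of *turns* and a stopping time $\tau$ with values in $P$. Turns are measured from the last reset. The source is silent at its turns before $\tau$ and transmits at $\tau$. Let $n(t)=|P\cap(0,t]|$, and require the expectations below to be finite:

$$\mathrm{cost}=\frac{w\,\mathbb E\int_0^\tau A\,dt}{\mathbb E\tau},\qquad \mathrm{load}=\frac{1-a+a\,\mathbb En(\tau)}{\mathbb E\tau}.$$

Our single-source problem is

$$\Gamma_M(\lambda)=\inf_{\text{plans}}(\mathrm{cost}+\lambda\,\mathrm{load}),\qquad \bar J(M)=\max_{\lambda\ge0}\ \langle\Gamma_M(\lambda)\rangle-\lambda.\tag{4}$$

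Let $\Phi(\theta,c)=\inf_{\text{plans}}\big(R(\tau)+c\,\mathbb En(\tau)\big)$. By (1),

$$\Gamma_M(\lambda)\ge wg(\theta)\iff w\big(\Lambda(\theta)-\Phi(\theta,\lambda a/w)\big)\le\lambda(1-a).\tag{5}$$

> **Algorithm 1 (Turn-CSMA).** Time is divided into epochs of integer length $1+\Delta$. Each epoch opens with one round-robin sweep. The remaining time $\Delta$ is used as follows.
>
> 1. Using shared randomness, source $i$ draws a plan with finitely many turns, and an offset $U_i$ with density $\mathbb P(\tau>t)/\mathbb E\tau$.
> 2. It runs a private *nominal copy* of $Z_i$, driven by the same clocks. The copy is reset at a first turn at time $U_i$, and then follows the plan repeatedly.
> 3. A turn is *due* once its nominal time has passed. Each step serves the earliest due turn not yet served. Its owner transmits if the copy was reset at that turn, and everyone else is silent.
> 4. Turns that do not fit in the epoch are dropped.

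The next turn of a source depends only on whether it transmitted at its earlier turns. Hence all sources can compute the queue of turns, and no collision ever occurs. In CSMA terms, a backoff timer is a position in this queue.

> **Theorem 1.** For every $M$ and $\varepsilon>0$, the plans and $\Delta$ can be chosen so that Turn-CSMA has $\limsup_{N\to\infty}J\le\bar J(M)+\varepsilon$.

*Proof.* Truncating a plan at a late time, with a final turn there, changes its cost and load arbitrarily little. So finite plans suffice in (4). The pairs (average load, average cost) obtained by mixing finite plans within each type form a convex set. This set contains a point of load $1/2$, given by a single turn at time $2$. By Lagrange duality, the maximum in (4) is attained and equals the infimum of the average cost over mixtures of average load at most $1$. Fix such a mixture, with cost $J'\le\bar J(M)+\varepsilon/2$ and all turns in $(0,L]$.

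The offsets make the nominal resets of each source a stationary renewal process. This has two consequences. The expected weighted nominal AoII, counted from $U_i$ on and averaged over sources, is at most $J'$ at every time. Also, the turns in any interval of length $y$ request expected channel time at most $y$.

The cumulative requested time is an average of $N$ independent, bounded, nondecreasing processes with continuous means. By the law of large numbers it converges in probability to its mean, uniformly on $[0,\Delta]$. The delay of a turn is at most $a/N$ plus the largest excess of requested time over elapsed time in any interval. Hence the largest delay $d_N$ in an epoch tends to $0$ in probability.

Order the states with $\circ$ lowest. The clocks preserve this order, and each real reset follows its nominal reset. So the real AoII is at most the nominal AoII, except in three periods:

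- during the sweep;
- before $U_i$;
- between a nominal reset and the corresponding real reset, or the end of the epoch.

These periods have total length at most $1+L+O(d_N+1/N)$, because the number of turns per epoch is bounded. If $d_N\le1/2$ in the current and previous epochs, resets are at most $L+3$ apart, so $A_i\le L+3$. In all cases the sweeps ensure $A_i\le\Delta+1$.

The expected cost of an epoch is therefore at most $\Delta J'+\langle w\rangle(L+1)(L+3)+o(1)$ as $N\to\infty$. Divide by $1+\Delta$ and take $\Delta$ large. ∎

### C. The overhead of minislots

Let $S(t)=\mathbb P(H_\theta>t)$ and $b(u)=\mathbb P(H_\theta>u,\,Z_u=\circ)$. The density of $H_\theta$ is $f(t)=\mu e^{-\nu\theta}b(t-\theta)$, which is positive, bounded and continuous on $[\theta,\infty)$. The tail $S$ decays exponentially. Define

$$I(\theta)=(9/32)^{1/3}\int_\theta^\infty S(t)^{2/3}f(t)^{1/3}\,dt .$$

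> **Lemma 1.** As $c\to0$ and $\theta'\to\theta>0$, we have $\Phi(\theta',c)=(1+o(1))\,I(\theta)\,c^{2/3}$.

*Proof.* Onsets before $\tau$ have intensity $\mu b_\tau(u)$, where $b_\tau(u)=\mathbb P(\tau>u,Z_u=\circ)$. If $\tau\to H_\theta$ in probability, then $b_\tau\to b$ and $\mathbb P(\tau\ge t)\to S(t)$ uniformly, because $H_\theta$ has a bounded density.

*Upper bound.* Let $\xi$ be a positive step function with finitely many steps. Place turns from time $\theta'$ on, at spacing $\xi(t)c^{1/3}$. Report an error that starts at $u$ at the turn nearest to $u+\theta'$. Then $\tau\to H_\theta$ in probability and $\tau\le H_{\theta+1}$. By (2) and dominated convergence, this plan costs

$$c^{2/3}\Big(\int_\theta^\infty\Big(\frac{S}{\xi}+\frac{f\xi^2}{24}\Big)dt+o(1)\Big).$$

The integrand is smallest at $\xi^3=12S/f$, and the infimum of the integral over step functions is $I(\theta)$.

*Lower bound.* Take plans with $R+c\,\mathbb En=O(c^{2/3})$. Since $R\to0$, for each $\varepsilon>0$ we have $H_{\theta-\varepsilon}\le\tau\le H_{\theta+\varepsilon}$ with probability tending to one. Also $H_{\theta+\varepsilon}-H_{\theta-\varepsilon}=2\varepsilon$ with probability $e^{-2\nu\varepsilon}$. Thus $\tau\to H_\theta$ in probability.

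Fix an interval in $(\theta,\infty)$ of length $\ell$, on which $S\ge S_-$ and $f\ge f_->0$. Suppose it contains $m$ turns. These cost at least $(1-o(1))\,cmS_-$. By (2), the errors with $u+\theta'$ in the interval contribute regret at least

$$(1-O(\varepsilon)-o(1))\,\frac{f_-}{2}\int\min\big(\mathrm{dist}(t,P),\varepsilon\big)^2dt .$$

The part of the interval within distance $y$ of $P$ has measure at most $2y(m+1)$. Hence $R\to0$ forces $m\to\infty$, and the integral is then at least $\ell^3/(12(m+1)^2)$.

Minimizing over $m$ and letting $\varepsilon\to0$, the interval contributes at least $(1-o(1))\,\ell\,(9/32)^{1/3}S_-^{2/3}f_-^{1/3}c^{2/3}$. Sum over finitely many disjoint intervals and refine. ∎

> **Theorem 2.** As $M\to\infty$,
> $$\bar J(M)=J_0+(C+o(1))M^{-2/3},\qquad C=\lambda_0^{2/3}\Big\langle\frac{w^{1/3}I(\theta_0)}{T(\theta_0)}\Big\rangle .$$
> Moreover, maximizers $\lambda_M$ in (4) satisfy $\lambda_M\to\lambda_0$ and $\Gamma_M(\lambda_M)\to G(\lambda_0)$.

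*Proof.* Consider any prices $\lambda'_M\to\lambda>0$. Let $w\Lambda(\theta)=\lambda$ and $c=\lambda'_Ma/w$, and define $\theta^\pm$ by

$$w\Lambda(\theta^\pm)=\lambda'_M+(1\pm\varepsilon)wI(\theta)c^{2/3}.$$

Since $a=o(c^{2/3})$, Lemma 1 and (5) give $wg(\theta^-)\le\Gamma_M(\lambda'_M)<wg(\theta^+)$ for large $M$. As $G'=1/T$,

$$\Gamma_M(\lambda'_M)=G(\lambda'_M)+(1+o(1))\,wI(\theta)c^{2/3}/T(\theta).\tag{6}$$

In particular, the concave functions $\Gamma_M$ converge pointwise to $G$, so $\lambda_M\to\lambda_0$. Finally, $\bar J(M)-J_0$ lies between $\langle\Gamma_M(\lambda_0)-G(\lambda_0)\rangle$ and $\langle\Gamma_M(\lambda_M)-G(\lambda_M)\rangle$. Apply (6) to both. ∎

## IV. A Lower Bound for All Protocols

We now charge individual sources for channel time, in such a way that no protocol incurs more in expected charges than the time it uses. Put

$$\kappa=\sqrt a-a,\qquad r=a/\kappa .$$

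### A. The price of collisions

> **Lemma 2.** Let $M\ge9$. Let $X_i$ be the sum of the first $i$ of $N$ independent Bernoulli variables with means $p_1,\dots,p_N$. Then
> $$\sum_{i=1}^N\mathbb P(X_{i-1}\le1)\min(a,\kappa p_i)\le a+(1-a-2\kappa)\,\mathbb P(X_N\ge2).$$

*Proof.* We have $r\le1/2$ and $1-a-2\kappa=a/r^2$. Only indices with $\mathbb P(X_{i-1}\le1)>0$ matter. For these, put

$$x_i=\min(1,p_i/r),\qquad u_i=\mathbb P(X_{i-1}=1\mid X_{i-1}\le1)/r .$$

Decomposing according to the position of the second one,

$$\mathbb P(X_N\ge2)=\sum_ip_i\,ru_i\,\mathbb P(X_{i-1}\le1)\ge r^2\sum_ix_iu_i\,\mathbb P(X_{i-1}\le1).$$

It therefore suffices to show $\sum_ix_iv_i\le1$, where $v_i=(1-u_i)^+$. Direct calculation gives

$$u_{i+1}-u_i=\frac{p_i}{r}\cdot\frac{(1-ru_i)^2}{1-ru_ip_i}\ge x_i(1-2ru_i)^+\ge x_iv_i .$$

Since $x_i\le1$, this implies $x_iv_i\le v_i-v_{i+1}$, where we set $v_{i+1}=0$ after the last relevant index. The sum telescopes to at most $v_1=1$. ∎

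### B. Decoupling

Consider a relaxed single-source problem in which the source may also *quit* at any time, at price $k$. For a set of turns $P$ and a stopping time $\sigma$, the cost is

$$\mathbb E\Big[\int_0^\sigma(A-\theta)^+dt+c\,n(\sigma)+\chi\Big],\qquad \chi=\begin{cases}\min(k,\varphi(Z_\sigma)),&\sigma\in P,\\ k,&\sigma\notin P.\end{cases}$$

Let $\Psi(\theta,c,k)$ be the infimum of this cost over all $h>0$, all $P\subset\{h,2h,\dots\}$, and all bounded $\sigma$ with values in $\{h,2h,\dots\}$. Quitting will account for every use of a shared minislot and for everything learned from a collision.

> **Theorem 3.** Let $M\ge9$ and $\lambda>0$. Suppose thresholds $\theta_i>0$ satisfy
> $$w_i\big(\Lambda_i(\theta_i)-\Psi_i(\theta_i,\lambda a/w_i,\lambda\kappa/w_i)\big)\le\lambda(1-a)\quad\text{for all } i .$$
> Then $J_N^*(M)\ge\langle wg(\theta)\rangle-\lambda$ for every $N$.

*Proof.* Condition on all of the protocol's randomness, so that it is deterministic. The constants below do not depend on this conditioning.

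**Step 1: independence.** In each step, *name* the two transmitters of smallest index, or all transmitters if there are fewer than two. Call source $i$ *examined* if fewer than two sources of smaller index transmit. The *transcript* records the names in each step and each successful packet. It determines the public history and the starting time of the next step.

By induction on the steps, a transcript $\mathcal H$ occurs if and only if each source, when fed the public history in $\mathcal H$, does two things:

- it transmits where $\mathcal H$ names it, sending the recorded packet if there is one;
- it is silent in the other steps in which it is examined.

This is an intersection of one event per source, each depending only on that source's clocks. Hence the sources are independent given $\mathcal H$. Let $p_i$ be the conditional probability that source $i$ transmits in the next step.

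**Step 2: charges.** Call a step a *turn* of source $i$ if $i$ is examined and $p_i\ge r$. Charge the source

- $a$ for each turn;
- $1-a$ for each success;
- $\kappa$ each time it is named, except for a success in a turn.

Being examined is independent of the source's own action. By Lemma 2, the expected total charge of a step given $\mathcal H$ is at most

$$\sum_i\mathbb P(i\text{ examined})\min(a,\kappa p_i)+(1-a)\mathbb P(\text{success})+2\kappa\,\mathbb P(\text{collision})\le a+(1-a)\mathbb P(\text{not idle}).$$

The right side is the expected length of the step, in packet durations. Let $t$ be a multiple of $a/N$, and let $Q_i(t)$ be the charge to source $i$ in steps starting before $t$. Then

$$\sum_i\mathbb EQ_i(t)\le Nt+1.\tag{7}$$

**Step 3: one source at a time.** Fix $i$, and put $c=\lambda a/w_i$ and $k=\lambda\kappa/w_i$. Condition on the entire clocks of all other sources, and on the clocks of $i$ up to one of its successes, at a time $s<t$. The later clocks of $i$ are fresh, and $Z_i$ restarts from $\circ$.

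Until $i$ is next named, the transcript is the one that would arise if $i$ stayed silent forever. Its turns up to and including that step therefore belong to a set $s+P$ that is determined by the conditioning. Let $s+\sigma$ be the time of that step, or $t$ if it does not start before $t$. All these times are multiples of $a/N$, so $(P,\sigma)$ is a strategy in the relaxed problem.

At the naming, the source either succeeds in a turn and incurs regret $\varphi(Z_i)$, or is charged $\kappa$. So the relaxed cost of $(P,\sigma)$ is covered by its regret and by $\lambda/w_i$ times its turn and naming charges, all within $(s,s+\sigma]$. Truncation at $t$ leaves at most $c+k$ uncovered, and occurs for at most one $s$. Summing over successes and using the hypothesis,

$$\mathbb E\,\mathrm{Reg}_i(t)+\frac{\lambda}{w_i}\mathbb EQ_i(t)\ge\Big(\Psi_i+\frac{\lambda(1-a)}{w_i}\Big)\mathbb EY_i(t)-c-k\ge\Lambda_i\,\mathbb EY_i(t)-c-k .$$

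With (3), this gives $\mathbb E\int_0^tw_i(A_i-g_i)\,ds\ge-\lambda\,\mathbb EQ_i(t)-O(1)$. Sum over $i$, apply (7), divide by $Nt$, and let $t\to\infty$. ∎

## V. Optimality of Turn-CSMA

### A. General sources

Comparing Theorem 3 with (5), the bounds match once quitting is useless. A quit costs order $M^{-1/2}$, whereas a whole cycle of a good plan costs order $M^{-2/3}$. This shows at once that quits are rare. An exact result requires that they never occur.

> **Lemma 3.** Fix $\mu,\nu$ and a compact interval of thresholds in $(0,\infty)$. There are $K$ and $c_0>0$ such that $\Psi(\theta,c,k)\ge\Phi(\theta,c)$ for all $\theta$ in the interval, all $0<c\le c_0$ and all $k\ge Kc^{2/3}$.

*Proof.* Since $\Psi$ is nondecreasing in $k$, take $k=Kc^{2/3}$. We choose $K$ large and then $c_0$ small. Put $D=\theta+1$ and $q=e^{-(\mu+\nu)D}$. A given clock stays silent for time $D$ with probability at least $q$.

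Take any strategy of the relaxed problem, and refine its lattice so that $h\le c$. Fix a lattice time $L$, and consider the game in which costs stop at $L$ and a source that has not stopped by then leaves for free. There are finitely many choices of $P$. For each, backward induction gives a Markov stopping rule that is optimal from every state. Let $(P,\sigma)$ be an optimal pair. Its value is at most the cost of the given strategy.

Call a stop with $\chi=k$ a quit. Let $W(t,z)$ be the expected cost after time $t$, given $\sigma>t$ and $Z_t=z$. In this proof, $S(t)=\mathbb P(\sigma>t)$ and $b(t)=\mathbb P(\sigma>t,Z_t=\circ)$.

**Step 1: a reference continuation.** We have $A\le D$ up to time $\sigma\wedge L$. Indeed, carrying an error past age $D$ costs at least $q(1-h^2)/2>k$ from the first lattice time at which its age is at least $\theta$, so quitting there would be better.

From any time and any state with $A\le D$, one may place a turn at the next lattice point, and further turns at a lattice spacing $\delta\in[c^{1/3},2c^{1/3}]$. The source stops at the first turn with $A\ge\theta$. This uses at most $2+T(D+1)/\delta$ turns on average. The regret is at most $2h$ before the first turn, plus $\delta^2/2$ for each error that reaches age $\theta$. Each such error is the last one with probability at least $e^{-\nu\delta}$.

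This continuation therefore costs at most $\varepsilon:=C_1c^{2/3}$, where $C_1$ does not depend on $K$. Since $(P,\sigma)$ is optimal,

$$\mathbb E[W(t,Z_t);\ \sigma>t]\le\varepsilon S(t)\quad\text{for all }t.\tag{8}$$

**Step 2: a source in state $\circ$ never stops.** Suppose the rule does not stop in state $\circ$ before time $t\le L$. On $\{\sigma\ge t\}$, the source almost surely visits $\circ$ during $[(t-D)^+,t]$, by Step 1. From the first such visit, it has no onset until $t$ with probability at least $q$. Hence

$$\mathbb P(\sigma\ge t,\ Z_t=\circ)\ge q\,\mathbb P(\sigma\ge t)>0 .$$

If the rule stopped in state $\circ$ at the lattice time $t$, it would pay $k$, since $\Lambda>k$. The expected cost after $t-h$ would then be at least $qkS(t-h)$, contradicting (8) for large $K$. The claim follows by induction.

Consequently $b(t)\ge qS(t)$ for all $t\le L$, and (8) gives $W(t,\circ)\le\varepsilon/q$. A source in $\circ$ at time $t$ pays for every turn in $(t,t+D]$ with probability at least $q$. So $c\,|P\cap(t,t+D]|\le\varepsilon/q^2$.

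Put $\varepsilon'=2\varepsilon/q^2$. Suppose a turn lies within a distance $y\le\min(\theta,1)/2$ of $u+\theta$, or that $L\le u+\theta+y$. After an onset at $u$, the source can wait for that turn or for $L$, and resume the optimal rule if it recovers. Thus

$$W(u,0)\le y^2/2+\varepsilon'.\tag{9}$$

**Step 3: an error never ends in a quit.** Suppose that an error starting at $u$ would end in a quit, absent recovery. Then $W(u,0)\ge qk$. Put $y=\sqrt{qk}$, and take $K$ so large that $\varepsilon'+c\le q^2k/32$. By (9), no turn lies within distance $y$ of $u+\theta$, and $L>u+\theta+y$.

Let $t^*$ be the first lattice point at or after $u+\theta$, and let

$$U=[\,t^*-\theta,\ t^*-\theta+q\sqrt k/4\,].$$

For $u'\in U$, the time $u'+\theta$ is at distance at least $y/2$ from every turn and from $L$. Whether the error starting at $u'$ is to end by a quit, at a turn or at $L$, (2) gives

$$W(u',0)\ge qy^2/8=q^2k/8 .$$

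Now add a turn at $t^*$, and change the rule as follows: the first error that starts in $U$ waits for $t^*$, and the old rule resumes if it recovers. As in (9), the cost after such an onset is at most

$$(q\sqrt k/4)^2/2+\varepsilon'+c\le q^2k/16 .$$

An onset in $U$ before stopping has probability at least

$$b(t^*-\theta)\big(1-e^{-\mu q\sqrt k/4}\big)\ge\mu q^2\sqrt k\,S(t^*-\theta)/8 .$$

The change therefore saves at least $\mu q^4K^{3/2}c\,S(t^*-\theta)/128$. On all other paths it adds at most $c\,S(t^*-\theta)$ in expectation. For large $K$ this is a strict improvement, which contradicts the optimality of $(P,\sigma)$.

**Step 4: conclusion.** The optimal pair never quits. Appending the reference continuation after $L$ turns it into a plan, at extra cost at most $\varepsilon S(L)\le\varepsilon\,\mathbb P(H_{D+1}>L)$. Letting $L\to\infty$ shows that $\Phi(\theta,c)$ is at most the cost of the strategy we started from. ∎

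> **Theorem 4.** Under Assumptions 1 and 2 there is an $M_0$, depending only on the types and their proportions, such that for every $M\ge M_0$,
> $$J_N^*(M)\ge\bar J(M)\ \text{ for all }N,\qquad\text{and}\qquad\lim_{N\to\infty}J_N^*(M)=\bar J(M).$$
> Thus collision-free protocols are optimal in the large-network limit, and the optimum is $J_0+(C+o(1))M^{-2/3}$ as $M\to\infty$.

*Proof.* By Theorem 2, $\lambda_M\to\lambda_0$. Also, for large $M$, each type has $\Gamma_M(\lambda_M)=wg(\theta_M)$ for some $\theta_M\to\theta_0$. The price $c=\lambda_Ma/w$ is of order $M^{-1}$ and the price $k=\lambda_M\kappa/w$ is of order $M^{-1/2}$. So Lemma 3 applies to all types once $M$ is large.

By (5) and Lemma 3, $\lambda_M$ and $\theta_M$ satisfy the hypothesis of Theorem 3. Hence

$$J_N^*(M)\ge\langle\Gamma_M(\lambda_M)\rangle-\lambda_M=\bar J(M).$$

Theorem 1 gives the matching upper bound. ∎

### B. Anomaly reporting

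The value of $M_0$ that the proof above yields is very large. For $\nu=0$, a direct argument shows that the conclusion already holds at practical values of $M$. For $\delta>0$ define

$$T_\delta=1+\frac{a}{e^{\mu\delta}-1},\qquad v_\delta=\frac1{\mu^2}-\frac{\delta^2}{4\sinh^2(\mu\delta/2)} .$$

Here $v_\delta$ is the variance of an $\mathrm{Exp}(\mu)$ variable conditioned to lie in $[0,\delta]$.

> **Theorem 5.** Let all sources have $w=1$, $\nu=0$ and the same $\mu$, with $2\le\mu\le\sqrt M/10$. Then
> $$\lim_{N\to\infty}J_N^*(M)=J_\dagger:=\min_{\delta>0}\frac{(T_\delta-1/\mu)^2+v_\delta}{2T_\delta},$$
> and $J_N^*(M)\ge J_\dagger$ for all $N$. Turn-CSMA approaches this limit with equally spaced turns.

*Proof.* Here $g(\theta)=\theta$ and $\Lambda(\theta)=\theta^2/2+\theta/\mu$. Stopping at age $x$ incurs regret $(x-\theta)^2/2$.

**Step 1: parameters.** With $y=1/(e^{\mu\delta}-1)$ we have $\mu^2v_\delta=1-y(1+y)\ln^2(1+1/y)$. Its second derivative in $y$ is

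$$8\big(\sinh^2z\,(2z\coth z-1)-z^2\big)\ge0,\qquad z=\mu\delta/2,$$

and its slope tends to $-\infty$ as $y\to0$. So $v_\delta$ is a convex function of $T_\delta$, and the minimum $J_\dagger$ is attained at some $\delta\in(0,\infty)$. Write $T,v$ for the values there, and set

$$\theta=T-\frac1\mu,\qquad\lambda=\theta-J_\dagger=\frac T2-\frac{\mu^{-2}+v}{2T},\qquad c=\lambda a,\qquad k=\lambda\kappa .$$

Then $\Lambda(\theta)=\lambda T+v/2$. The first-order condition reads $\lambda+\frac12\,dv/dT=0$, so by convexity $\delta$ also minimizes $\lambda T_\delta+v_\delta/2$. Therefore

$$\Phi_*:=\min_{\delta'>0}\Big(\frac{c}{1-e^{-\mu\delta'}}+\frac{v_{\delta'}}2\Big)=\Lambda(\theta)-\lambda(1-a).\tag{10}$$

Since $T\ge1$ and $v\le\mu^{-2}\le1/4$, we have $\lambda\ge1/4$. The inequality $\sinh^{-2}z\ge z^{-2}-1/3$ gives $v_{\delta'}\le\delta'^2/12$, and so

$$\lambda(T-1)+v/2=\Phi_*-c\le\min_{\delta'}\Big(\frac{c}{\mu\delta'}+\frac{\delta'^2}{24}\Big)\le0.656\,(c/\mu)^{2/3}.$$

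Using $\mu\sqrt a\le0.1$ and $\mu\ge2$, we obtain in turn $T\le1.02$, $\lambda\le0.51$, $\mu^2v\le0.04$, $\lambda\ge0.37$ and $\sqrt{2k}\le0.226$. Hence

$$\mu\Phi_*\big(T+3\sqrt{2k}\big)\le\lambda\sqrt a\,\big(0.1+0.656\,(0.1/0.37)^{1/3}\big)(1.7)<0.95\,\lambda\sqrt a\le k.\tag{11}$$

**Step 2: upper bound.** The bound $\mu^2v\le0.04$ implies $\mu\delta<1$. So $x:=T-\delta/(1-e^{-\mu\delta})\ge1-1.59/\mu>0$. Place turns at $x+\delta,x+2\delta,\dots$, and stop at the first one with $A\ge x$.

Then $\mathbb E\tau=T$ and $\mathbb En(\tau)=1/(1-e^{-\mu\delta})$, while $A_\tau$ has mean $\theta$ and variance $v$. This plan has load $1$ and cost $J_\dagger$. Thus $\bar J(M)\le J_\dagger$, and the construction of Theorem 1 applies.

**Step 3: lower bound.** By (10) and Theorem 3, it suffices to prove $\Psi(\theta,c,k)\ge\Phi_*$. Fix turns $t_1<t_2<\cdots$, and allow quits at arbitrary times. Let $U\sim\mathrm{Exp}(\mu)$ be the onset time.

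Since $\Lambda>k$, stopping in state $\circ$ is a quit. We may therefore assume that the source quits at a fixed time $t_q$ if $U\ge t_q$. Otherwise it takes the better of two actions: quitting at time $U$, or waiting for the earliest turn $t_j\ge U$ that minimizes $cj+(t_j-U-\theta)^2/2$. The index of this turn is nondecreasing in $U$.

Let $C_j$ be the set of onset times that use turn $j$, ignoring null sets. Every $u\in C_j$ satisfies $|t_j-u-\theta|\le\sqrt{2k}$, since otherwise quitting is cheaper. Put

$$s_j=\inf C_j,\qquad m_j=\mathbb P(U\in C_j),\qquad p_j=m_je^{\mu s_j}\le\mu|C_j| .$$

Define $\delta_j$ by $1-e^{-\mu\delta_j}=p_j$. The increasing probability-preserving map from $[s_j,s_j+\delta_j]$ to $C_j$ moves points to the right. The density of $U$ decreases, so this map does not shrink distances. Hence $\mathrm{Var}(U\mid U\in C_j)\ge v_{\delta_j}$.

Let $Q$ be the event of quitting, let $V=\min(U,t_q)$, and let $q_j=\mathbb P(Q,\ s_j<V<t_j)$. A source with $U>s_j$ pays for turn $j$ unless it quits before $t_j$. So the charges for turn $j$ and the regret on $C_j$ together amount to at least

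$$c\,(e^{-\mu s_j}-q_j)+\frac{m_jv_{\delta_j}}2\ \ge\ (1-q_je^{\mu s_j})\,m_j\Big(\frac c{p_j}+\frac{v_{\delta_j}}2\Big)\ \ge\ \Phi_*(m_j-q_jp_j).$$

For fixed $V$, the sets $C_j$ with $s_j<V<t_j$ are disjoint subsets of $[V-\theta-\sqrt{2k},\,V+2\sqrt{2k}]$. Thus $\sum_jq_jp_j\le\mu(\theta+3\sqrt{2k})\,\mathbb P(Q)$. Since $\sum_jm_j=1-\mathbb P(Q)$ and $1+\mu\theta=\mu T$, the total cost is at least

$$\Phi_*+\mathbb P(Q)\Big(k-\mu\Phi_*\big(T+3\sqrt{2k}\big)\Big).$$

By (11), this is at least $\Phi_*$. ∎

## VI. Timers Drawn from the AoII

A *frame* starts at time $0$ and whenever a non-idle step ends. In an *AoII-timer protocol*, each source independently draws an integer timer at the start of every frame. Its distribution is a function, common to all sources, of the source's current AoII and the public history. The sources with the smallest timer transmit after that many idle steps. Near-realistic Fresh-CSMA with AoII [10] belongs to this class for every choice of its parameters $\alpha,\beta,B$.

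> **Theorem 6.** Let all sources be identical, with $w=1$, $\mu>1$ and $\nu>0$. There is a $C'>0$, depending only on $\mu$ and $\nu$, such that every AoII-timer protocol has $J\ge J_0+C'M^{-1/2}$ for all $N\ge2$ and all $M$.

*Proof.* Take $\theta=\theta_0$. Let $\mathrm{Waste}$ be the number of collisions plus $a$ times the number of idle steps, and let $\mathrm{Reg}=\sum_i\mathrm{Reg}_i$. Before time $t$, successes and waste add up to at most $Nt+1$. By (3),

$$\mathbb E\int_0^t\sum_iA_i\,ds-NtJ_0\ge\mathbb E[\mathrm{Reg}+\lambda_0\mathrm{Waste}]-O(N).\tag{12}$$

Divide time into windows $[s,s+\theta+4)$, and group the sources into pairs $(2j-1,2j)$. Call a pair *marked* in a window if all of the following hold:

- both recovery clocks ring in $[s,s+1]$;
- neither onset clock rings in $[s,s+2]$;
- the first member's onset clock rings in $(s+2,s+3)$, and its recovery clock does not ring in $[s+2,s+\theta+4]$.

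This event has a probability $\pi>0$ that depends only on $\mu$ and $\nu$.

Let $s'$ be the first start of a frame at or after $s+1$. If $s'>s+2$, the channel is idle throughout $[s+1,s+2-1/N]$, so the window has $\mathrm{Waste}\ge N/2$. Otherwise, call the pairs with both members in $\circ$ at time $s'$ *twins*. A pair remains twins until one of its members is named, in the sense of Theorem 3. Let $X$ count the twin pairs that are named during the rest of the window, with $X=0$ if $s'>s+2$.

If $s'\le s+2$, every marked pair starts as twins. If such a pair is not named, its first member reaches AoII $\theta+1$ and incurs regret at least $1/2$. So in every window,

$$\pi\lfloor N/2\rfloor\le\mathbb E[X+2\,\mathrm{Reg}+\mathrm{Waste}].\tag{13}$$

Condition on everything before the timers are drawn at $s'$, and on the transcript since then. As in Theorem 3, the sources are independent. Two twins started in the same state and follow the same rule. Having adjacent indices, they have also been examined in the same steps. Hence they transmit next with the same probability.

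Let $z$ be the probability that the first member of some twin pair transmits. It is also the probability for second members, so some twin transmits with probability $p=1-(1-z)^2$. Let $y$ be the probability that no other source transmits. The expected waste in this step is at least

$$y\big(a(1-z)^2+z^2\big)+(1-y)p\ \ge\ \sqrt a\,p/2 ,$$

because $a(1-z)^2+z^2$ is at least both $2\sqrt a\,z(1-z)$ and $\sqrt a\,z^2$. The expected number of twin pairs named in the step is at most $2p$. Therefore $\mathbb EX\le4\sqrt M\,\mathbb E\,\mathrm{Waste}$.

By (13), each window contributes at least a constant times $N/\sqrt M$ to the right side of (12). Sum over windows and divide by $Nt$. ∎

For these sources, the excess AoII of any such protocol is thus larger than that of Turn-CSMA by a factor of order at least $M^{1/6}$.

## VII. Numerical Results

We evaluate the formulas at $M=10^4$, the value used in [10]. No simulation is involved. For comparison we include round robin, which is the centralized AoI max-weight policy for equal weights and has $J=\int_0^1\mathbb EA(t)\,dt$.

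For anomaly reporting, Theorem 5 covers $2\le\mu\le10$. At $\mu=3$, round robin gives $0.2722$ and the omniscient scheduler gives $J_0=0.2222$. The optimal distributed value is $0.2226$, with turns spaced $\delta\approx0.056$ apart.

The two-state experiment in [10] has $93$ sources and flip probability $0.05$, which corresponds to $\mu=\nu=4.65$. Round robin gives $0.0733$, and $J_0=0.0364$. Hölder's inequality gives $I(\theta)\le(9/32)^{1/3}(T(\theta)-\theta)^{2/3}$, so the term $CM^{-2/3}$ is below $1.3\times10^{-4}$. The largest possible gain over round robin in our model is therefore about $50\%$. The discrete-time simulations in [10] report $45\%$ for idealized and $35\%$ for near-realistic Fresh-CSMA. We have not shown that $10^4\ge M_0$ for this source.

## VIII. Conclusion

For large congested networks with sufficiently short minislots, we found the smallest AoII that any distributed protocol can achieve. Collisions are not needed to attain it, and the cost of keeping observations private is of order $M^{-2/3}$. For identical sources with $\nu>0$, drawing timers from the AoII costs at least order $M^{-1/2}$.

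The results assume reliable links, common feedback, transmissions that occupy a full packet, and a monitor that keeps the last value received. Three questions remain open: a practical value of $M_0$ when $\nu>0$, the uncongested regime, and metrics such as mean-square error, whose sample paths lack the smoothness that Turn-CSMA exploits.
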